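\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{mainresult}[theorem]{Main Result}
\newtheorem{maincorollary}[theorem]{Main Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diver}{div}
\newcommand{\yt}{y_{\mathtt t}}
\newcommand{\wt}{w_{\mathtt t}}
\newcommand{\bbT}{\mathbb T}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbN}{\mathbb N}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\clA}{\mathcal A}
\newcommand{\clC}{\mathcal C}
\newcommand{\clD}{\mathcal D}
\newcommand{\clE}{\mathcal E}
\newcommand{\clF}{\mathcal F}
\newcommand{\clH}{\mathcal H}
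\newcommand{\clL}{\mathcal L}
\newcommand{\clN}{\mathcal N}
\newcommand{\clO}{\mathcal O}
\newcommand{\clX}{\mathcal X}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmd}{\mathrm d}
\newcommand{\ddt}{\tfrac{\rmd}{\rmd t}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Stabilization of Euler and Navier--Stokes equations]{Viscosity-uniform local stabilization of periodic 2D Euler and Navier--Stokes equations to random trajectories by means of one actuator and one sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The incompressible Euler equations on the two-dimensional torus are locally exponentially stabilized to random trajectories by one scalar input computed from one scalar output. The same feedback stabilizes the Navier--Stokes equations for all small viscosities, with the same rate and the same neighborhood. The target is an arbitrarily small, explicit, random perturbation of any smooth flow with bounded derivatives, and the controller knows it one period ahead. The actuator and the sensor are arbitrary nontrivial smooth profiles. If the initial error has zero mean and uniformly small vorticity, the velocity converges in~$H^{1/2}$ with probability close to one.
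For uniformly smooth random targets which stretch material lines on average, we also give an explicit static feedback, with a number of actuators and sensors independent of the viscosity. When their supports cover the torus, this second result is semiglobal and provides an observer for the Euler equations.
\end{abstract}

\maketitle

\section{Introduction}
On the torus $\bbT^2=(\bbR/2\pi\bbZ)^2$, consider a solution~$\yt$ of
\begin{equation}\label{sys-target}
\partial_t\yt-\nu\Delta\yt+(\yt\cdot\nabla)\yt+\nabla p_{\mathtt t}=f,\qquad\diver\yt=0,
\end{equation}
and a solution~$y$ of the controlled system
\begin{equation}\label{sys-control}
\partial_t y-\nu\Delta y+(y\cdot\nabla)y+\nabla p=f+\sum_j u_j(t)\Phi_j,\qquad\diver y=0,\qquad y(0)=y_0.
\end{equation}
The actuators~$\Phi_j$ are finitely many solenoidal fields with zero mean. The viscosity lies in~$[0,1]$, so the Euler equations are included. The force~$f$ cancels in the equation for~$y-\yt$. We may therefore prescribe~$\yt$ and let~\eqref{sys-target} define~$f$.

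\subsection{Stabilization to trajectories, uniformly in the viscosity}
Rodrigues and Seifu~\cite{RS} showed, for~$\nu>0$ and under Lions boundary conditions, that an explicit feedback with finitely many actuators with locally supported vorticity drives~$y$ exponentially to~$\yt$. The feedback acts on the large scales, and the small scales are left to diffusion. For this reason the number of actuators required by their proof tends to infinity as~$\nu\to0$, even for a fixed smooth target.

We ask whether one finite-dimensional feedback can work for all small viscosities, down to~$\nu=0$. For some targets this is impossible; see Section~\ref{sS:limits}. We prove that it becomes possible after an arbitrarily small random perturbation of the target, and that one actuator and one sensor are then enough.

We write $|\cdot|_r$ for the norm of~$H^r(\bbT^2)$ and $|\cdot|_\infty$ for that of~$L^\infty(\bbT^2)$, and we put
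\[
v\coloneqq y-\yt,\qquad z\coloneqq\curl v\coloneqq\partial_2v_1-\partial_1v_2,\qquad z_0\coloneqq z(0).
\]
The mean of~$v$ is conserved, and we always assume that it is zero. Given~$\eps\in(0,1)$, our goal is
\begin{equation}\label{goal}
\bbP\Bigl\{|v(t)|_{1-s}\le C\eps^{-\frac12}\rme^{-\mu t}|v(0)|_{1-s}\ \text{ for all }t\ge0\Bigr\}\ge1-\eps,
\end{equation}
where $s\in(0,\frac12]$, $\mu>0$, $C$, and the feedback are independent of~$\nu$. In particular, the kinetic energy of the error decays exponentially on this event.

\subsection{The main stabilizability results}
Write $k^\perp\coloneqq(-k_2,k_1)$, and let $E_1,\dots,E_8$ be the fields
\[
(1,0),\quad(0,1),\quad k^\perp\cos(k\cdot x),\quad k^\perp\sin(k\cdot x),\qquad k\in\{(1,0),(0,1),(1,1)\}.
\]
With the tent function $\theta(t)\coloneqq\max\{0,\min\{t,1-t\}\}$ and independent random variables~$\xi^i_{j,m}$, uniformly distributed in~$[-1,1]$, we define
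\begin{equation}\label{eta}
\eta(t,x)\coloneqq\sum_{i=1}^8\eta_i(t)E_i(x),\qquad
\eta_i(t)\coloneqq\sum_{j\ge0}\sum_{m\ge0}4^{-j}\xi^i_{j,m}\,\theta(2^jt-m).
\end{equation}
This field is smooth in space and Lipschitz in time, with deterministic bounds. Its restrictions to the intervals~$[n,n+1]$ are independent copies of each other.

Our first feedback has one actuator~$\Phi$ and one sensor~$\chi$, which measures~$(z,\chi)_{L^2}$. In each period of length~$T\ge2$ it measures during one unit of time and acts during the next one:
\begin{equation}\label{feed-one}
u(nT+1+t)=\int_0^1K_n(t,\tau)\,(z(nT+\tau),\chi)_{L^2}\,\rmd\tau,\qquad t\in(0,1),\quad n\in\bbN,
\end{equation}
with $u=0$ at all other times.

\begin{mainresult}\label{MR:one}
Let $\overline y$ be a deterministic solenoidal field on~$[0,\infty)\times\bbT^2$, bounded together with each of its derivatives. Let~$\sigma>0$ and $\yt\coloneqq\overline y+\sigma\eta$. Let~$\Phi\ne0$ be a smooth solenoidal field with zero mean, and let~$\chi$ be a smooth nonconstant function.

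Then there are an integer~$T\ge2$, positive constants $\mu,\nu_*,C$, and kernels~$K_n$ with the following properties. The kernels belong to a fixed finite subset of~$L^2((0,1)^2)$, and~$K_n$ is determined by the restrictions of~$\overline y$ and~$\eta$ to~$[nT,(n+1)T]$. For each~$\eps\in(0,1)$ there is~$\delta>0$ such that the solution of~\eqref{sys-control} with the feedback~\eqref{feed-one} satisfies~\eqref{goal}, with~$s=\frac12$, for every~$\nu\in[0,\nu_*]$ and every deterministic~$z_0$ with~$|z_0|_\infty\le\delta$.
\end{mainresult}

The flow~$\overline y$ may be large and unstable, and~$\sigma$ may be as small as we like. Both~$\Phi$ and~$\chi$ may be supported in arbitrarily small discs. Locally supported solenoidal actuators and output-based feedback are two of the topics proposed in~\cite[Sects.~6.2 and~6.3]{RS}.

Our second feedback is explicit and static, and uses nothing about the target except its current output. It applies to the following class of targets.

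\begin{assumption}\label{A:target}
There are $T>0$ and a filtration~$(\clF_n)_{n\in\bbN}$ such that~$\yt$ is continuous in time, its restriction to~$[0,nT]$ is $\clF_n$-measurable, and the following hold.
\begin{enumerate}
\item[(a)] There are deterministic constants~$\mathsf C_m$ with $|\yt(t)|_{C^m}\le\mathsf C_m$ for all~$t\ge0$ and~$m\in\bbN$.
\item[(b)] There are $s\in(0,\frac12]$ and $q\in(0,1)$ such that the flow map~$X_n$ of~$\yt$ from time~$nT$ to time~$(n+1)T$ satisfies
\[
\bbE\bigl[\,|DX_n(x)e|^{-2s}\bigm|\clF_n\bigr]\le q\qquad\text{for all }n\in\bbN,\ x\in\bbT^2,\ |e|=1.
\]
\end{enumerate}
\end{assumption}

Under~(a), a Taylor expansion in~$s$ shows that~(b) holds for small~$s$ if
$\bbE[\log|DX_n(x)e|\mid\clF_n]$ has a positive lower bound. Thus~(b) says that material lines are stretched on average. The targets in Main Result~\ref{MR:one} satisfy the assumption, by Lemma~\ref{L:stretch} below.

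Fix a bounded function~$\phi\ge0$, supported in~$[0,1]^2$, with~$\int\phi=1$. Divide~$\bbT^2$ into~$M^2$ squares $Q_j\coloneqq\ell(j+[0,1)^2)$, where $\ell\coloneqq2\pi/M$. Let $\varphi_j(x)\coloneqq\phi(x/\ell-j)$ in~$Q_j$ and $\varphi_j\coloneqq0$ elsewhere. Following~\cite{RS}, we define the actuators through their vorticity, $\curl\Phi_j=\varphi_j-M^{-2}$. The sensors measure local averages of the velocity. For~$\lambda\ge1$ and~$h\in(0,1]$, the feedback is
\begin{equation}\label{feed-static}
u_j\coloneqq-\frac{\lambda}{\ell^2}\int_{Q_j}(1-h^2\Delta)^{-1}\curl\Bigl(\sum_io_i\varphi_i\Bigr)\,\rmd x,\qquad
o_i\coloneqq\frac1{\ell^2}\int_{\bbT^2}v\,\varphi_i\,\rmd x\in\bbR^2.
\end{equation}
Since $\sum_ju_j=0$, the vorticity of the control force is~$\sum_ju_j\varphi_j$. By the choice of~$\phi$, it can be confined to any prescribed fraction of the area.

\begin{mainresult}\label{MR:static}
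Let Assumption~\ref{A:target} hold, let $0<\mu<\frac1{2T}\log\frac1q$, and let~$z_0$ be $\clF_0$-measurable. Consider~\eqref{sys-control} with the feedback~\eqref{feed-static}.
\begin{enumerate}
\item[(i)] There are $\gamma\in(0,1)$ and~$C$ such that, whenever
\begin{equation}\label{param}
h\le\gamma,\qquad\lambda^{-1}\le\gamma,\qquad\lambda h^{-2}M^{-s}\le\gamma,
\end{equation}
for each $\eps\in(0,1)$ there is~$\delta>0$ such that~\eqref{goal} holds for all~$\nu\in[0,1]$ and~$|z_0|_\infty\le\delta$.
\item[(ii)] Let $\phi$ be the indicator function of~$[0,1]^2$. For all $\varrho>0$ and $\eps\in(0,1)$ there are $\lambda,h,M$, and~$C$ such that~\eqref{goal} holds for all~$\nu\in[0,1]$ and~$|z_0|_3\le\varrho$.
\end{enumerate}
All constants depend on the target only through~$T$, $s$, $q$, and~$(\mathsf C_m)$.
\end{mainresult}

In the proofs, stretching takes over the role of diffusion. It carries~$z$ to small scales, which reduces~$|z|_{-s}$ in mean square up to a compact remainder, and the feedback removes this remainder. The nonlinear term~$v\cdot\nabla z$ cannot be treated as a source, because it loses a derivative and we have no bound on~$\nabla z$ that is uniform in time and viscosity. We show that it changes~$|z|_{-s}^2$ at a rate at most~$C|z|_\infty|z|_{-s}^2$. The norm~$|z|_\infty$ need not decay, but it stays small by the maximum principle.

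\subsection{On applications to observer design}
The feedback~\eqref{feed-static} involves~$\yt$ only through~$2M^2$ averages. Hence~\eqref{sys-control} is then a Luenberger observer for an unknown solution of~\eqref{sys-target}. Take for~$y_0$ the mean of~$\yt(0)$, which the cell averages determine. Then $|z_0|_3\le C\mathsf C_4$, and Main Result~\ref{MR:static}(ii) gives the following statement, free of smallness conditions.

\begin{maincorollary}
Let Assumption~\ref{A:target} hold, let $0<\mu<\frac1{2T}\log\frac1q$, and let $\eps\in(0,1)$. Take for~$\phi$ the indicator function of~$[0,1]^2$. There are $\lambda,h,M$, and~$C$ such that, for every~$\nu\in[0,1]$, the observer~\eqref{sys-control},~\eqref{feed-static} started from the mean of~$\yt(0)$ satisfies~\eqref{goal}.
\end{maincorollary}

\subsection{Further literature}
Finite-dimensional stabilization of viscous flows to time-dependent trajectories goes back to~\cite{BRS}; see~\cite{RS,PR} for explicit feedbacks. The related theory of determining modes and data assimilation is developed in~\cite{FP,JT,AOT}. Recently, Huang, Huang, Liu, and Zhuo~\cite{HHLZ} obtained semiglobal tracking in three dimensions with finitely many localized actuators and sensors. Their local feedback also measures and then acts, with finitely many gains. All these results rest on the smoothing due to a fixed~$\nu>0$, and the required dimension depends on~$\nu$. Simulations in~\cite{IC} indicate that forced and damped two-dimensional turbulence synchronizes at a resolution near the forcing scale, far above the viscous one. We do not claim that those flows satisfy Assumption~\ref{A:target}.

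A number of controls independent of~$\nu$ is known to suffice for approximate controllability~\cite{AS,BDP}, which gives no stability estimate. It also suffices for the control of the linearized equation in the ergodic theory of viscous flows~\cite{HM,KNS}, with estimates that depend on~$\nu>0$. For the Euler equations, Coron~\cite{Cor} and Glass~\cite{Gla} stabilize the state of rest by letting fluid through the boundary, and~\cite{BFZ} replaces viscosity by strong linear friction. Nonlinear inviscid damping is known near certain stable shear flows, for instance for Gevrey perturbations~\cite{BM} and, in an infinite channel, for bounded vorticity~\cite{GL}. We know of no earlier exponential stabilization or synchronization theorem for the undamped Euler equations with finitely many inputs and outputs.

Several ingredients come from elsewhere. The decay on average of negative Sobolev norms of a passive scalar is due to Bedrossian, Flynn, and Punshon-Smith~\cite{BFP} and to DeWitt and Dolgopyat~\cite{DD}. Assumption~\ref{A:target}(b) is a conditional version of the coexpansion hypothesis of~\cite{DD}, and Lemma~\ref{L:LY} is the high-frequency estimate of these works. The stability of such decay under perturbations, with applications to stochastic fluids, is studied in~\cite{ACF}. The commutator in Lemma~\ref{L:energy} is that of DiPerna and Lions~\cite{DL}. The use of unitary operators in Lemma~\ref{L:stretch} goes back to Furstenberg~\cite{Fur}. The use of jumps in Lemma~\ref{L:ctrl} follows the observable noises of Kuksin, Nersesyan, and Shirikyan~\cite{KNS}.

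\subsection{Contents and general notation}
Section~\ref{S:setting} contains the functional setting and the properties of the feedback~\eqref{feed-static}. Section~\ref{S:vort} contains the estimates common to both results. Main Results~\ref{MR:static} and~\ref{MR:one} are proved in Sections~\ref{S:static} and~\ref{S:one}, respectively. Section~\ref{S:concl} discusses the hypotheses.

We set $\bbN\coloneqq\{0,1,\dots\}$ and $\bbE_n\coloneqq\bbE[\,\cdot\mid\clF_n]$. The $L^2$ pairing is denoted by~$(\cdot,\cdot)$ and the scalar product of~$H^r$ by~$(\cdot,\cdot)_r$. The positive constants~$c$ and~$C$ may change from line to line. They never depend on~$\nu$, on the period~$n$, or on the realization of the target. In Sections~\ref{S:setting}--\ref{S:static} they do not depend on~$\gamma,\lambda,h,M$ either, unless a subscript says so.

\section{Functional setting and families of actuators}\label{S:setting}

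\subsection{Velocity and vorticity}
Let $A\coloneqq-\Delta$ and $L\coloneqq(1+A)^{1/2}$, and take $|F|_r=|L^rF|_{L^2}$. Let~$\clH^r$ be the subspace of~$H^r$ with zero mean. With $\curl^*\coloneqq(-\partial_2,\partial_1)$, the solenoidal field with zero mean and vorticity~$z$ is
$v_z\coloneqq\curl^*A^{-1}z$. The norms~$|v_z|_{r+1}$ and~$|z|_r$ are equivalent, so~\eqref{goal} is an estimate for~$|z|_{-s}$.

By Bernstein's inequalities, the $j$th dyadic block of~$v_z$ is bounded by $C\min\{2^{js}|z|_{-s},2^{-j}|z|_\infty\}$. Therefore
\begin{equation}\label{vinf}
|v_z|_{C^{1/2}}\le C|z|_\infty,\qquad |v_z|_\infty\le C|z|_{-s}^{a}|z|_\infty^{1-a},\qquad a\coloneqq\tfrac1{1+s}\ge\tfrac23.
\end{equation}

\subsection{The actuators}
Let $R\coloneqq(1+h^2A)^{-1}$. The formula $R=\int_0^\infty\rme^{-\tau}\rme^{-\tau h^2A}\,\rmd\tau$ gives
\begin{equation}\label{Rinf}
|RF|_\infty\le|F|_\infty,\qquad|\nabla RF|_\infty\le Ch^{-1}|F|_\infty.
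\end{equation}

\begin{lemma}\label{L:act}
Let $v=v_z$ and $g\coloneqq\sum_ju_j\varphi_j$, with~$u_j$ as in~\eqref{feed-static}. Then
\[
|g|_\infty\le C\lambda h^{-1}|v|_\infty,\qquad|g+\lambda Rz|_{-s}\le C\lambda h^{-2}M^{-s}|z|_{-s}.
\]
If $\phi$ is the indicator function of~$[0,1]^2$, then also $|g+\lambda Rz|_\infty\le C\lambda h^{-1}M^{-1/2}|z|_\infty$.
\end{lemma}

\begin{proof}
We have $g=-\lambda I'R\curl Iv$, where
\[
IF\coloneqq\ell^{-2}\sum_j(F,\varphi_j)\varphi_j,\qquad I'F\coloneqq\ell^{-2}\sum_j(F,1_{Q_j})\varphi_j.
\]
These operators are bounded on~$L^2$ and on~$L^\infty$, uniformly in~$M$. With~\eqref{Rinf}, this gives the first bound.

The bilinear form $\ell^{-2}(F,\varphi_j)(G,\varphi_j)-\int_{Q_j}FG$ is uniformly bounded on~$L^2(Q_j)$ and vanishes when~$F$ and~$G$ are both constant. Poincar\'e's inequality in each square gives $|(I-1)F|_{-1}\le C\ell|F|_1$. By interpolation, $|(I-1)F|_{-s}\le C\ell^s|F|_s$. The same holds for~$I'$. The operator $R\curl\colon H^{-s}\to H^{1-s}$ has norm at most~$Ch^{-2}$, and $1-s\ge s$. So the second bound follows from
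\[
I'R\curl Iv-Rz=(I'-1)R\curl Iv+R\curl(I-1)v.
\]
If $\phi$ is the indicator function, then $I=I'$ is the operator of cell averages. The left-hand side equals $IR\curl(I-1)v+(I-1)Rz$, and the last bound follows from~\eqref{vinf} and~\eqref{Rinf}.
\end{proof}

\section{The vorticity equation}\label{S:vort}
Assumption~\ref{A:target} is in force in this section and the next.

\subsection{Dynamics of the difference to the target}
Let $\wt\coloneqq\curl\yt$ and let~$g$ be the vorticity of the control force. Then
\begin{equation}\label{sys-z}
\partial_tz+\nu Az+(\yt+v)\cdot\nabla z+v\cdot\nabla\wt=g,\qquad v=v_z.
\end{equation}
The maximum principle gives
\begin{equation}\label{maxp}
|z(t)|_\infty\le|z_0|_\infty+\int_0^t\bigl(C|v|_\infty+|g|_\infty\bigr)\,\rmd\tau.
\end{equation}
Both feedbacks are linear and causal, and they map velocities in~$L^2$ boundedly to vorticities in~$L^\infty$. They only add linear terms to the Gronwall inequalities in the classical theory of bounded vorticity~\cite{Yud}. Thus, for $z_0\in L^\infty$, there is a unique global solution in $C([0,\infty);\clH^0)\cap L^\infty_{\rm loc}([0,\infty);L^\infty)$, and it belongs to~$L^2_{\rm loc}([0,\infty);H^1)$ if~$\nu>0$. For given gains it depends continuously on the data in the energy norm, on bounded sets. In particular, $z(nT)$ is $\clF_n$-measurable.

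\subsection{A norm which moves with the target}
We state the estimates on~$[0,T]$. They hold on every period $[nT,(n+1)T]$, with the same constants and with~$\bbE_n$ in place of~$\bbE_0$.

Let $X_{t,T}$ be the flow map of~$\yt$ from time~$t$ to time~$T$, and define
\[
S_tF\coloneqq F\circ X_{t,T}^{-1},\qquad\langle F,G\rangle_{(t)}\coloneqq(S_tF,S_tG)_{-s},\qquad\|F\|_{(t)}\coloneqq|S_tF|_{-s}.
\]
The maps~$X_{t,T}^{\pm1}$ preserve area and have deterministic bounds in each~$C^m$. Hence the operators~$S_t^{\pm1}$ are uniformly bounded on each~$H^r$. The norms~$\|\cdot\|_{(t)}$ are uniformly equivalent to $\|\cdot\|_{(T)}=|\cdot|_{-s}$.

\begin{lemma}\label{L:LY}
If $F\in H^{-s}$ is $\clF_0$-measurable, then $\bbE_0|S_0F|_{-s}^2\le q|F|_{-s}^2+C|F|_{-s-1/2}^2$.
\end{lemma}

\begin{proof}
We use two standard facts; see~\cite[Thms.~18.1.17 and~18.1.14]{Hor}. Conjugation by a diffeomorphism preserves the pseudodifferential operators of order~$m$, and transforms the principal symbol by the cotangent map. A symmetric operator~$P$ of order~$m$ with nonnegative principal symbol satisfies the sharp G\aa rding inequality $(PF,F)\ge-C|F|^2_{(m-1)/2}$. Both statements are uniform over bounded sets of symbols and of diffeomorphisms with their inverses.

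Since $S_0$ is unitary on~$L^2$, we have $|S_0F|_{-s}^2=(S_0^{-1}L^{-2s}S_0F,F)$. The operators $S_0^{-1}L^{-2s}S_0$ form a bounded set of order~$-2s$. As $\det DX_0=1$, their principal symbols are
\[
|DX_0(x)^{-\top}\xi|^{-2s}=|DX_0(x)\xi^\perp|^{-2s}.
\]
Let $\overline P$ be their average with respect to the conditional law of~$X_0$ given~$\clF_0$. By Assumption~\ref{A:target}(b), the operator $qL^{-2s}-\overline P$ has nonnegative principal symbol. The sharp G\aa rding inequality gives the claim.
\end{proof}

\begin{lemma}\label{L:visc}
For $F\in H^1$ we have $\langle AF,F\rangle_{(t)}\ge-C|F|_{-1-s}^2$.
\end{lemma}

\begin{proof}
With $\zeta\coloneqq S_tF$ we have $S_tAF=-\diver(\mathsf G\nabla\zeta)$, where the matrix~$\mathsf G$ is uniformly smooth and uniformly positive definite. The commutator $[L^{-s},\mathsf G]$ has order~$-1-s$. Therefore
\[
\langle AF,F\rangle_{(t)}=(L^{-s}\mathsf G\nabla\zeta,L^{-s}\nabla\zeta)\ge c|\zeta|_{1-s}^2-C|\zeta|_{-s}|\zeta|_{1-s}.
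\]
We conclude with $|\zeta|_{-s}^2\le|\zeta|_{1-s}|\zeta|_{-1-s}$ and Young's inequality.
\end{proof}

The next lemma controls the nonlinear term. It requires no bound on~$|\nabla v|_\infty$.

\begin{lemma}\label{L:energy}
Let $v\in L^\infty(0,T;L^\infty\cap H^{1-s})$ be solenoidal and let $F\in L^2(0,T;L^2)$. Let $\alpha\in C([0,T];L^2)$ be a bounded solution of
\[
\partial_t\alpha+\nu A\alpha+(\yt+v)\cdot\nabla\alpha=F,
\]
with $\alpha\in L^2(0,T;H^1)$ if~$\nu>0$. Then $\|\alpha(t)\|_{(t)}^2$ is absolutely continuous, and
\[
\tfrac12\ddt\|\alpha\|_{(t)}^2\le\langle F,\alpha\rangle_{(t)}+C\nu|\alpha|_{-1-s}^2+C|v|_{1-s}|\alpha|_\infty|\alpha|_{-s}.
\]
\end{lemma}

\begin{proof}
The function $\zeta\coloneqq S_t\alpha$ solves
\[
\partial_t\zeta+b\cdot\nabla\zeta=\widetilde F\coloneqq S_t(F-\nu A\alpha),\qquad b\coloneqq S_t(DX_{t,T}\,v).
\]
The field~$b$ is solenoidal, and $|b|_{1-s}\le C|v|_{1-s}$. For $\tau>0$ put $\zeta_\tau\coloneqq\rme^{-\tau A}\zeta$. Since $(b\cdot\nabla\zeta_\tau,\zeta_\tau)=0$, we have
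\begin{equation}\label{moll}
\tfrac12\ddt|\zeta_\tau|_0^2=(\rme^{-\tau A}\widetilde F,\zeta_\tau)-(r_\tau,\zeta_\tau),\qquad r_\tau\coloneqq\rme^{-\tau A}\diver(b\zeta)-b\cdot\nabla\zeta_\tau.
\end{equation}
In terms of the heat kernel~$G_\tau$ of~$\bbR^2$,
\[
r_\tau(x)=\int_{\bbR^2}\nabla G_\tau(x')\cdot\bigl(b(x-x')-b(x)\bigr)\,\zeta(x-x')\,\rmd x'.
\]
The Cauchy--Schwarz inequality and the identity $\int|\nabla G_\tau|^2/G_\tau=\tau^{-1}$ give
\[
|r_\tau|_0^2\le\tau^{-1}|\zeta|_\infty^2\int_{\bbR^2}G_\tau(x')\,|b(\cdot-x')-b|_0^2\,\rmd x'
=2\tau^{-1}|\zeta|_\infty^2\bigl((1-\rme^{-\tau A})b,b\bigr).
\]
Consider the probability measure $\rmd\mathfrak m\coloneqq2^s\Gamma(s)^{-1}\tau^{s-1}\rme^{-2\tau}\,\rmd\tau$ on~$(0,\infty)$. For $k\in\bbZ^2$, since $0<s<1$,
\[
\int\rme^{-2\tau|k|^2}\,\rmd\mathfrak m=(1+|k|^2)^{-s},\qquad
\int\tau^{-1}\bigl(1-\rme^{-\tau|k|^2}\bigr)\,\rmd\mathfrak m\le C|k|^{2-2s}.
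\]
Hence $\int|\zeta_\tau|_0^2\,\rmd\mathfrak m=|\zeta|_{-s}^2$ and $\int|r_\tau|_0^2\,\rmd\mathfrak m\le C|\zeta|_\infty^2|b|_{1-s}^2$. We integrate~\eqref{moll} in time and with respect to~$\mathfrak m$; all the integrals converge absolutely. This gives the absolute continuity and
\[
\tfrac12\ddt|\zeta|_{-s}^2\le(\widetilde F,\zeta)_{-s}+C|b|_{1-s}|\zeta|_\infty|\zeta|_{-s}.
\]
Lemma~\ref{L:visc} bounds the viscous part of~$(\widetilde F,\zeta)_{-s}$.
\end{proof}

\subsection{From one period to all times}
Put $z_n\coloneqq z(nT)$ and $Z_n\coloneqq|z_n|_{-s}$, and recall the exponent~$a$ in~\eqref{vinf}.

\begin{lemma}\label{L:iter}
Let $\clE$ be a quadratic form with $|F|_{-s}^2\le\clE(F)\le C_0|F|_{-s}^2$, and let $\mu,\delta_0,D>0$. Suppose that, for every~$n$, on the event $\clA_n\coloneqq\{|z_n|_\infty+DZ_n^a\le\delta_0\}$ we have
\begin{gather}
\bbE_n\clE(z_{n+1})\le\rme^{-2\mu T}\clE(z_n),\label{H1}\\
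|z(t)|_{-s}\le C_0Z_n,\qquad|z(t)|_\infty\le|z_n|_\infty+DZ_n^a,\qquad t\in[nT,(n+1)T].\label{H2}
\end{gather}
Then there is~$C$, depending only on~$C_0,\mu,T,s$, such that~\eqref{goal} holds whenever
\begin{equation}\label{basin}
|z_0|_\infty+CD\bigl(\eps^{-\frac12}Z_0\bigr)^a\le\delta_0.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{H1}, the sequence $N_n\coloneqq\rme^{2\mu nT}\clE(z_n)1_{\clA_0\cap\dots\cap\clA_{n-1}}$, with $N_0\coloneqq\clE(z_0)$, is a nonnegative supermartingale. By the maximal inequality, applied conditionally on~$\clF_0$, the event $\{\sup_nN_n\le\eps^{-1}N_0\}$ has probability at least~$1-\eps$.

On this event every~$\clA_n$ occurs, by induction. Indeed, if $\clA_0,\dots,\clA_{n-1}$ occur, then $Z_m\le(C_0/\eps)^{1/2}\rme^{-\mu mT}Z_0$ for all~$m\le n$. By~\eqref{H2} and~\eqref{basin},
\[
|z_n|_\infty+DZ_n^a\le|z_0|_\infty+D\sum_{m=0}^nZ_m^a\le\delta_0.
\]
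So the bound on~$Z_m$ holds for all~$m$, and the first inequality in~\eqref{H2} extends it to all times.
\end{proof}

\section{Proof of the main result for the explicit feedback}\label{S:static}

\subsection{Proof of Main Result~\ref{MR:static}(i)}
Assume~\eqref{param}, with~$\gamma$ small and to be fixed. We check the hypotheses of Lemma~\ref{L:iter} for~$n=0$; the other periods are identical. Put $\psi\coloneqq Rz$. By Lemma~\ref{L:act},
\begin{equation}\label{gpsi}
|g+\lambda\psi|_{-s}\le C\gamma|z|_{-s}.
\end{equation}

\emph{Step 1: the moving norm.}
We apply Lemma~\ref{L:energy} to~\eqref{sys-z}. With $|v\cdot\nabla\wt|_{-s}\le C|z|_{-1-s}$, $\nu\le1$, and~\eqref{gpsi}, we find
\[
\tfrac12\ddt\|z\|_{(t)}^2\le-\lambda\langle\psi,z\rangle_{(t)}+C|z|_{-1-s}|z|_{-s}+C(\gamma+|z|_\infty)|z|_{-s}^2.
\]
Since $z=\psi+h^2A\psi$, Lemma~\ref{L:visc} gives $\langle\psi,z\rangle_{(t)}\ge c|\psi|_{-s}^2$ for small~$\gamma$. The symbol of~$1-R$ is at most~$h|k|$, so $|z|_{-1-s}\le|\psi|_{-s}+h|z|_{-s}$. Moreover,
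\[
C|\psi|_{-s}|z|_{-s}-c\lambda|\psi|_{-s}^2\le C\lambda^{-1}|z|_{-s}^2.
\]
We arrive at
\begin{equation}\label{moving}
\ddt\|z\|_{(t)}^2\le C(\gamma+|z|_\infty)\|z\|_{(t)}^2.
\end{equation}

\emph{Step 2: the supremum norm.}
The right-hand side of~\eqref{maxp} is continuous in~$t$. As long as it is at most~$\gamma$, inequality~\eqref{moving} gives $|z(t)|_{-s}\le CZ_0$. Lemma~\ref{L:act} and~\eqref{vinf} then bound that right-hand side by
\begin{equation}\label{D}
|z_0|_\infty+DZ_0^a,\qquad\text{with }D\coloneqq C\lambda h^{-1}.
\end{equation}
Set $\delta_0\coloneqq\gamma/2$. On~$\clA_0$ the value~$\gamma$ is therefore not reached in~$[0,T]$, and~\eqref{H2} holds. By~\eqref{moving} we also have
\begin{equation}\label{high}
|z(T)|_{-s}^2\le\rme^{C\gamma}|S_0z_0|_{-s}^2.
\end{equation}

\emph{Step 3: the low frequencies.}
We write~\eqref{sys-z} as $\partial_tz+\lambda z=\lambda h^2A\psi+F$, with
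\[
F\coloneqq(g+\lambda\psi)-\nu Az-\diver(\yt z)-\diver(vz)-v\cdot\nabla\wt.
\]
On $\clA_0$ we have $|A\psi|_{-3}+|F|_{-3}\le CZ_0$, because $|vz|_0\le|v|_0|z|_\infty$. Hence
\begin{equation}\label{low}
|z(T)|_{-3}\le C\bigl(\rme^{-\lambda T}+h^2+\lambda^{-1}\bigr)Z_0\le C\gamma Z_0.
\end{equation}

\emph{Step 4: contraction on average.}
Fix $q_1\in(q,\rme^{-2\mu T})$. By Lemma~\ref{L:LY} and interpolation there is~$\Lambda>0$, independent of the feedback, such that
\[
\bbE_0|S_0z_0|_{-s}^2\le q_1\clE(z_0),\qquad\clE(F)\coloneqq|F|_{-s}^2+\Lambda|F|_{-3}^2.
\]
By~\eqref{high} and~\eqref{low}, on~$\clA_0$ we have
$\bbE_0\clE(z_1)\le(\rme^{C\gamma}q_1+C\Lambda\gamma^2)\clE(z_0)$.
We fix~$\gamma$ so small that~\eqref{H1} follows. Since $Z_0\le C|z_0|_\infty$, condition~\eqref{basin} holds when~$|z_0|_\infty$ is small, and Lemma~\ref{L:iter} ends the proof.\qed

\subsection{Proof of Main Result~\ref{MR:static}(ii)}
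The constants~$\delta_0$ and~$C_0$ just obtained do not depend on~$(\lambda,h,M)$, and~$D$ is given by~\eqref{D}. We take $\lambda\coloneqq h^{-1/4}$ and show that~$z(T)$ satisfies~\eqref{basin} if we choose first~$h$ small and then~$M$ large.

Let $\widetilde z$ be the local $H^3$ solution of~\eqref{sys-z} with $g=-\lambda R\widetilde z$ and $\widetilde z(0)=z_0$. The operators~$A$ and~$R$ are nonnegative Fourier multipliers, and $R=1-h^2AR$. The Leibniz rule and the embeddings $H^1\subset L^4$ and $H^2\subset L^\infty$ give the energy estimates
\[
\ddt|\widetilde z|_3\le C_1(1+|\widetilde z|_2)|\widetilde z|_3,\qquad
\ddt|\widetilde z|_0\le-(\lambda-C_1)|\widetilde z|_0+\lambda h^2|\widetilde z|_2.
\]
Let $\varrho_1\coloneqq2\varrho\,\rme^{C_1T}$ and $\lambda\ge2C_1$. As long as $t\le T$ and $|\widetilde z|_3\le\varrho_1$, we have
\[
|\widetilde z(t)|_0\le\varrho\,\rme^{-\lambda t/2}+2h^2\varrho_1,\qquad
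\int_0^t|\widetilde z|_2\,\rmd\tau\le\varrho_1^{2/3}\int_0^t|\widetilde z|_0^{1/3}\,\rmd\tau\le C_\varrho\bigl(\lambda^{-1}+h^{2/3}\bigr).
\]
For small~$h$, the first energy estimate then gives $|\widetilde z|_3\le\frac34\varrho_1$. So~$\widetilde z$ exists and satisfies these bounds on all of~$[0,T]$. In particular $|\widetilde z(T)|_0\le C_\varrho h^2$ and, by Agmon's inequality, $|\widetilde z(T)|_\infty\le C_\varrho h$.

The difference $d\coloneqq z-\widetilde z$ satisfies $d(0)=0$ and
\[
\partial_td+\nu Ad+(\yt+v)\cdot\nabla d=-v_d\cdot\nabla(\wt+\widetilde z)-\lambda Rd+(g+\lambda Rz).
\]
We have $|\nabla\widetilde z|_\infty\le C\varrho_1$. The maximum principle, the last bound in Lemma~\ref{L:act}, and Gronwall's inequality give $|d|_\infty\le C_{\varrho,h}M^{-1/2}$ on~$[0,T]$. We choose~$M$ so that this is at most~$h^2$ and~\eqref{param} holds. Then $Z_1\le C_\varrho h^2$ and, since $a\ge\frac23$,
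\[
|z_1|_\infty+CD\bigl(\eps^{-\frac12}Z_1\bigr)^a\le C_{\varrho,\eps}\bigl(h+h^{2a-\frac54}\bigr)\le C_{\varrho,\eps}\,h^{\frac1{12}}.
\]
This is at most~$\delta_0$ for small~$h$, so Lemma~\ref{L:iter} applies from time~$T$ on. On~$[0,T]$ we have $|z|_\infty\le C_\varrho$, and~\eqref{moving} gives $|z(t)|_{-s}\le C_\varrho Z_0$ there. Together these bounds give~\eqref{goal}.\qed

\section{Proof of the main result for one actuator and one sensor}\label{S:one}
Now $\yt=\overline y+\sigma\eta$ and $\varphi\coloneqq\curl\Phi\ne0$. Constants may depend on~$\overline y,\sigma,\Phi,\chi$.

\subsection{The perturbed target stretches material lines}

\begin{lemma}\label{L:stretch}
For a large enough integer~$T\ge2$, Assumption~\ref{A:target} holds with $s=q=\frac12$ and with~$\clF_n$ generated by the restriction of~$\eta$ to~$[0,nT]$.
\end{lemma}

\begin{proof}
Part~(a) is clear. Let $Y$ be the flow map from an integer time~$n$ to time~$n+1$.

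\emph{Step 1: a bounded density.}
We claim that $(Y(x),DY(x)e)$ has a density on $\bbT^2\times\bbR^2$ which is bounded uniformly in~$n$, $x$, and~$|e|=1$. This pair is transported by the lifted field $(\yt(x),D\yt(x)e)$, whose flow preserves Lebesgue measure.

At each point the matrices~$DE_i(x)$ span all trace-free matrices, and two of the~$E_i$ are the constant coordinate fields. So the eight vectors $(E_i(x),DE_i(x)e)$ span~$\bbR^4$. By compactness, for each~$(x,e)$, four of them form a matrix~$W$ with $|W^{-1}|\le C$. Let $\tau=2^{-j}$, and let $\xi\in[-1,1]^4$ be the coefficients of these four fields in front of the tent supported in~$[n,n+\tau]$. We freeze all other coefficients in~\eqref{eta}.

Let $\Psi(\xi)$ be the position of the lifted trajectory at time~$n+\tau$. It is within distance~$C\tau$ of~$(x,e)$. The variation of constants formula gives
\[
D\Psi(\xi)=\tfrac14\sigma4^{-j}\tau\,\bigl(W+O(\tau)\bigr),
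\]
uniformly in all coefficients. We fix~$j$ so large that the image of~$\Psi$ lies in one chart and $|W^{-1}O(\tau)|\le\frac12$. Then~$\Psi$ is injective on the cube, and its Jacobian is bounded below. Thus~$\Psi(\xi)$ has a bounded density. The lifted flow from~$n+\tau$ to~$n+1$ does not depend on~$\xi$ and preserves this bound. Integration over the frozen coefficients proves the claim.

\emph{Step 2: a strict contraction.}
On $\Sigma\coloneqq\bbT^2\times\mathbb S^1$ we define
\[
r(x,e)\coloneqq|DY(x)e|,\qquad\widehat Y(x,e)\coloneqq\bigl(Y(x),r^{-1}DY(x)e\bigr),\qquad
\clL_nF\coloneqq\bbE\bigl[r^{-1}F\circ\widehat Y\bigr].
\]
By Step~1, for each~$(x,e)$ the pair~$(\widehat Y,r)$ has a uniformly bounded density on $\Sigma\times[C^{-1},C]$. Hence $|\clL_nF|_{L^\infty(\Sigma)}\le C|F|_{L^2(\Sigma)}$.

Let $G\coloneqq\clL_nF$, and fix a point of~$\Sigma$ where~$G\ne0$. The inequality $|r^{-1}F(\widehat Y)-G|\le\vartheta|G|$ forces~$r$ to lie within~$C\vartheta$ of~$F(\widehat Y)/G$. By the bound on the density, this has probability at most~$\frac12$, for a small~$\vartheta>0$ independent of~$F$, $n$, and the point. Therefore, everywhere in~$\Sigma$,
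\[
\bbE\,|r^{-1}F\circ\widehat Y-G|^2\ge cG^2,\qquad c\coloneqq\tfrac12\vartheta^2.
\]
The Jacobian of~$\widehat Y$ is~$r^{-2}$, so $F\mapsto r^{-1}F\circ\widehat Y$ is unitary on~$L^2(\Sigma)$. Integration over~$\Sigma$ gives $|F|_{L^2}^2-|G|_{L^2}^2\ge c|G|_{L^2}^2$. So~$\clL_n$ has norm at most~$(1+c)^{-1/2}$ on~$L^2(\Sigma)$.

By the chain rule and independence,
\[
\bbE_n|DX_n(x)e|^{-1}=(\clL_{nT}\clL_{nT+1}\cdots\clL_{nT+T-1}1)(x,e)\le C(1+c)^{-\frac{T-1}2},
\]
which is at most~$\frac12$ for large~$T$.
\end{proof}

We fix this~$T$. The results of Section~\ref{S:vort} are now available, with $s=q=\frac12$.

\subsection{Controllability and observability of the linearized Euler equation}
For a smooth solenoidal field~$E$, let
\[
B(E)\psi\coloneqq E\cdot\nabla\psi+v_\psi\cdot\nabla\curl E.
\]
This operator acts on the space~$\clD$ of smooth complex functions with zero mean, endowed with the $C^\infty$ topology. Adjoints are taken in the complexification of~$\clH^0$.

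\begin{lemma}\label{L:irred}
Let $\clN\ne\{0\}$ be a closed subspace of~$\clD$ which is invariant under all the~$B(E_i)$, or under all the~$B(E_i)^*$. Then $\clN=\clD$.
\end{lemma}

\begin{proof}
Let $\mathbf e_l\coloneqq\rme^{\mathrm il\cdot x}$. The complex span of the~$B(E_i)$ contains~$\partial_1$, $\partial_2$, and $B_k\coloneqq B(\curl^*\mathbf e_k)$ for $k\in\{\pm(1,0),\pm(0,1),\pm(1,1)\}$. A direct computation gives
\[
B_k\mathbf e_l=-(k^\perp\cdot l)\Bigl(1-\frac{|k|^2}{|l|^2}\Bigr)\mathbf e_{l+k}.
\]
Draw an edge from~$l$ to~$l+k$ when this coefficient is nonzero. The resulting directed graph on $\bbZ^2\setminus\{0\}$ is strongly connected. Indeed, from a point with~$|l|>1$, horizontal unit steps are allowed if~$l_2\ne0$ and vertical ones if~$l_1\ne0$. These steps join any two points with~$|l|>1$. Each point with~$|l|=1$ is entered from one of the points~$(\pm1,\pm1)$, and is left towards~$|l|>1$ by one of the steps~$\pm(1,1)$. The adjoints correspond to the reversed graph, which is strongly connected too.

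The~$B_k$ and their adjoints are weighted shifts of the Fourier coefficients. Following a path in the graph, we thus find $\psi\in\clN$ with a nonzero coefficient at~$(1,1)$. For $k=(1,0)$, the commutator $B_kB_{-k}-B_{-k}B_k$ is the Fourier multiplier with symbol
\[
\mathsf m(l)=l_2^2\bigl(1-|l|^{-2}\bigr)\bigl(|l-k|^{-2}-|l+k|^{-2}\bigr)\quad\text{if }l_2\ne0,\qquad\mathsf m(l)=0\quad\text{if }l_2=0.
\]
It is selfadjoint, so it preserves~$\clN$ in both cases. We have $\mathsf m(1,1)=\frac25$, and $\mathsf m(l)\to0$ as $|l|\to\infty$. Hence the set $\{\mathsf m=\frac25\}$ is finite, and its indicator function is a uniform limit of polynomials in~$\mathsf m$. As~$\clN$ is closed, it contains the projection of~$\psi$ onto this finite set of modes. A polynomial in~$(\partial_1,\partial_2)$ then isolates~$\mathbf e_{(1,1)}$. By connectedness, $\clN$ contains every~$\mathbf e_l$ with~$l\ne0$.
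\end{proof}

Let $\clX$ be the closure in $C^\infty([0,T]\times\bbT^2)$ of the translates $\overline y(nT+\cdot)$, $n\in\bbN$. This set is compact. For a target $b+\sigma\eta$ on~$[0,T]$, with $b\in\clX$, let~$J(t,\tau)$ be the evolution operator of the linearized Euler equation $\partial_tz+B(b+\sigma\eta)z=0$. It is bounded and invertible on each~$\clH^r$, with uniform bounds. We define
\begin{align*}
&\clC\colon L^2(0,1)\to\clH^{-1/2},&&\clC u\coloneqq\int_0^1u(t)\,J(T,1+t)\varphi\,\rmd t,\\
&\clO\colon\clH^{-1/2}\to L^2(0,1),&&(\clO z_0)(t)\coloneqq(J(t,0)z_0,\chi).
\end{align*}

\begin{lemma}\label{L:ctrl}
Almost surely, for every $b\in\clX$, the range of~$\clC$ is dense and~$\clO$ is injective.
\end{lemma}

\begin{proof}
The functions~$\eta_i$ have one-sided derivatives everywhere, which can be computed term by term. Let $[\dot\eta](t)\in\bbR^8$ be the vector of their jumps at~$t$. At the midpoint~$t_{j,m}$ of the interval $[m2^{-j},(m+1)2^{-j}]$ we have
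\[
2^j[\dot\eta](t_{j,m})=-2\xi_{j,m}+\sum_{l\ge1}2^{-l}(\xi_l'+\xi_l''),
\]
where $\xi_l',\xi_l''\in\bbR^8$ are the coefficients of the two tents of level~$j+l$ with an endpoint at~$t_{j,m}$. These random vectors have a common law, with support~$[-4,4]^8$, and they are independent for intervals with disjoint interiors. Every open interval contains infinitely many disjoint dyadic intervals. By the Borel--Cantelli lemma, the following property therefore holds almost surely: every open interval contains points~$t_{j,m}$ where $2^j[\dot\eta](t_{j,m})$ is arbitrarily close to any given coordinate vector of~$\bbR^8$. We fix such a realization.

Let $p_T\in\clH^{1/2}$ annihilate the range of~$\clC$. Put $p(t)\coloneqq J(T,t)^*p_T$ and
\[
\clN\coloneqq\{\psi\in\clD\mid(\psi,p(t))=0\text{ for all }t\in(1,2)\}.
\]
This is a closed subspace which contains~$\varphi$. Let $\psi\in\clN$. Differentiation of~$(\psi,p(t))$ gives
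\[
a_0(t)+\sigma\sum_{i=1}^8\eta_i(t)a_i(t)=0\quad\text{in }(1,2),\qquad a_0\coloneqq(B(b)\psi,p),\quad a_i\coloneqq(B(E_i)\psi,p).
\]
The functions $a_0,\dots,a_8$ are of class~$C^1$. Subtracting the left derivative from the right one, we obtain $\sum_i[\dot\eta_i](t)a_i(t)=0$ for all $t\in(1,2)$. By the property above and continuity, $a_1=\dots=a_8=0$ in~$(1,2)$. Thus~$\clN$ is invariant under the~$B(E_i)$. Lemma~\ref{L:irred} gives $p=0$ in~$(1,2)$, and hence $p_T=0$.

If $\clO z_0=0$, we apply the same argument to the space of those $\psi\in\clD$ with $(J(t,0)z_0,\psi)=0$ for all $t\in(0,1)$. It contains~$\chi$ minus its mean, which is nonzero, and it is invariant under the~$B(E_i)^*$. So it equals~$\clD$, and $z_0=0$.
\end{proof}

\subsection{Choice of the kernels}
We identify a kernel $K\in L^2((0,1)^2)$ with its integral operator. Let~$z^\circ$ solve
\[
\partial_tz^\circ+B(b+\sigma\eta)z^\circ=u^\circ\varphi,\qquad z^\circ(0)=z_0,
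\]
where $u^\circ$ is computed from~$z^\circ$ by~\eqref{feed-one}, with kernel~$K$. Then
$z^\circ(T)=(J(T,0)+\clC K\clO)z_0$.

\begin{lemma}\label{L:gain}
There is a measurable map $(b,\eta)\mapsto K$, with finitely many values, such that
\[
\bbE|z^\circ(T)|_{-1/2}^2\le\bigl(\tfrac{17}{20}\bigr)^2|z_0|_{-1/2}^2\qquad\text{for all }b\in\clX\text{ and }z_0\in\clH^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto the Fourier modes~$|k|>N$. By Lemma~\ref{L:LY}, we can fix~$N$ so that
\begin{equation}\label{SPi}
\bbE|S_0\Pi z_0|_{-1/2}^2\le\bigl(\tfrac12+CN^{-1}\bigr)|z_0|_{-1/2}^2\le\bigl(\tfrac34\bigr)^2|z_0|_{-1/2}^2.
\end{equation}
This holds for every $b\in\clX$, because Assumption~\ref{A:target} passes to limits of translates.

Let $\|\cdot\|$ be the operator norm on~$\clH^{-1/2}$, and let $\mathcal R\coloneqq J(T,0)-S_0\Pi$. Duhamel's formula
\[
(J(T,0)-S_0)z_0=-\int_0^TS_t\bigl(v_{J(t,0)z_0}\cdot\nabla\wt\bigr)\,\rmd t
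\]
shows that $J(T,0)-S_0$ is uniformly bounded from~$\clH^{-1/2}$ to~$\clH^{1/2}$. The same is then true of~$\mathcal R$. Thus~$\mathcal R$ is compact on~$\clH^{-1/2}$, and $\|\mathcal R\|\le C_*$ for some deterministic~$C_*\ge1$.

Again by Duhamel's formula, $J(t,\tau)$ and~$S_0$ depend continuously on the target in $C([0,T];C^\infty)$, as operators from~$\clH^r$ to~$\clH^{r-1}$, for every~$r$. By interpolation, $\mathcal R$ depends continuously on the target in the norm~$\|\cdot\|$. Since~$\varphi$ and~$\chi$ are smooth, $\clC$ and~$\clO$ are norm continuous as well.

A kernel $K(t,\tau)=\kappa_1(t)\kappa_2(\tau)$ gives the rank-one operator $\clC K\clO=(\clC\kappa_1)\otimes(\clO^*\kappa_2)$. By Lemma~\ref{L:ctrl}, both~$\clC$ and~$\clO^*$ almost surely have dense range. In that case the operators~$\clC K\clO$ are dense in the compact operators. Let $(K^m)_{m\in\bbN}$ be dense in~$L^2((0,1)^2)$, and put
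\[
d_m\coloneqq\|\mathcal R+\clC K^m\clO\|,\qquad\pi_l(b)\coloneqq\bbP\Bigl\{\min_{m\le l}d_m<\tfrac1{20}\Bigr\}.
\]
For each~$b$, the numbers~$\pi_l(b)$ increase to~$1$. By Fatou's lemma each~$\pi_l$ is lower semicontinuous. Since~$\clX$ is compact, there is one~$l$ with $\pi_l>1-(20C_*)^{-2}$ on all of~$\clX$.

We take $K\coloneqq K^m$ for the first $m\le l$ with $d_m<\frac1{20}$, and $K\coloneqq0$ if there is none. Then $(\bbE\|\mathcal R+\clC K\clO\|^2)^{1/2}\le\frac1{20}+\frac1{20}$. The claim follows from~\eqref{SPi} and Minkowski's inequality.
\end{proof}

\subsection{The nonlinear system}
We do not have a bound for $z-z^\circ$ in~$H^{-1/2}$ that is small relative to~$|z_0|_{-1/2}$. It is enough to compare the norms of the two solutions.

\begin{lemma}\label{L:compare}
Let $K$ belong to the finite set of Lemma~\ref{L:gain}, and let~$z$ solve~\eqref{sys-z} on~$[0,T]$ with the feedback~\eqref{feed-one}. Let $\delta\coloneqq|z_0|_\infty\le1$, $Z\coloneqq|z_0|_{-1/2}$, and $\nu\in[0,1]$. Then, for $t\in[0,T]$,
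\begin{gather}
|z(t)|_{-1/2}\le CZ,\qquad|z(t)|_\infty\le\delta+CZ^{2/3},\label{c1}\\
|z(T)|_{-1/2}^2\le|z^\circ(T)|_{-1/2}^2+C(\nu+\delta)^{1/6}Z^2.\label{c2}
\end{gather}
\end{lemma}

\begin{proof}
We have $u=0$ in~$(0,1)$, and
\begin{equation}\label{ubound}
|u|_{L^2(0,T)}\le C\sup_{[0,1]}|z|_{-3},\qquad|u-u^\circ|_{L^2(0,T)}\le C\sup_{[0,1]}|z-z^\circ|_{-3}.
\end{equation}
Each estimate below is obtained first on~$[0,1]$ and then, with~\eqref{ubound}, on~$[1,T]$.

From~\eqref{maxp} and Gronwall's inequality we get $|z|_\infty\le C\delta$. Lemma~\ref{L:energy} then gives $|z|_{-1/2}\le CZ$. Inserting~\eqref{vinf} and~\eqref{ubound} into~\eqref{maxp}, and using $Z\le C$, we obtain~\eqref{c1}.

We split $z=\alpha+\beta$, where
\begin{align*}
&\partial_t\alpha+\nu A\alpha+(\yt+v)\cdot\nabla\alpha=0,&&\alpha(0)=z_0,\\
&\partial_t\beta+\nu A\beta+(\yt+v)\cdot\nabla\beta=u\varphi-v\cdot\nabla\wt,&&\beta(0)=0.
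\end{align*}
Likewise $z^\circ=\alpha^\circ+\beta^\circ$, where~$\alpha^\circ$ is the transport of~$z_0$ by~$\yt$, so that $\alpha^\circ(T)=S_0z_0$. The $L^2$ energy estimate gives $|\beta|_0+|\beta^\circ|_0\le CZ$. We have $|\alpha|_\infty\le\delta$ and $|v|_{1/2}\le CZ$, so Lemma~\ref{L:energy} gives
\[
\ddt\|\alpha\|_{(t)}^2\le C\nu\|\alpha\|_{(t)}^2+C\delta Z\|\alpha\|_{(t)}.
\]
It follows that $|\alpha|_{-1/2}\le CZ$, and then that
\begin{equation}\label{alpha}
|\alpha(T)|_{-1/2}^2\le|\alpha^\circ(T)|_{-1/2}^2+C(\nu+\delta)Z^2.
\end{equation}

Next, we compare the solutions in a weak norm. We have
\begin{align*}
(\partial_t+B(\yt))(z-z^\circ)&=-\nu Az-\diver(vz)+(u-u^\circ)\varphi,\\
(\partial_t+\yt\cdot\nabla)(\alpha-\alpha^\circ)&=-\nu A\alpha-\diver(v\alpha),
\end{align*}
with zero initial data. Except for the control term, the right-hand sides are bounded by $C(\nu+\delta)Z$ in~$H^{-3}$. With~\eqref{ubound}, we deduce that $z-z^\circ$, $\alpha-\alpha^\circ$, and hence $\beta-\beta^\circ$ are bounded by $C(\nu+\delta)Z$ in~$H^{-3}$. Interpolation with the bounds in~$H^{-1/2}$ and in~$L^2$, respectively, gives
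\[
|\alpha-\alpha^\circ|_{-1}\le C(\nu+\delta)^{1/5}Z,\qquad|\beta-\beta^\circ|_{-1/2}\le C(\nu+\delta)^{1/6}Z.
\]
Finally, at time~$T$,
\begin{align*}
|z|_{-1/2}^2-|z^\circ|_{-1/2}^2&=|\alpha|_{-1/2}^2-|\alpha^\circ|_{-1/2}^2+2(\alpha-\alpha^\circ,\beta)_{-1/2}\\
&\quad+(2\alpha^\circ+\beta+\beta^\circ,\beta-\beta^\circ)_{-1/2}.
\end{align*}
Since $|(\alpha-\alpha^\circ,\beta)_{-1/2}|\le|\alpha-\alpha^\circ|_{-1}|\beta|_0$, the preceding bounds and~\eqref{alpha} give~\eqref{c2}.
\end{proof}

\subsection{Proof of Main Result~\ref{MR:one}}
Let $K_n$ be the kernel which Lemma~\ref{L:gain} assigns to $(\overline y(nT+\cdot),\eta(nT+\cdot))$. The state~$z_n$ is $\clF_n$-measurable, and the restriction of~$\eta$ to $[nT,(n+1)T]$ is independent of~$\clF_n$. By Lemmas~\ref{L:gain} and~\ref{L:compare}, on the event $\{|z_n|_\infty\le\delta_0\}$, with $\delta_0\le1$, we have
\[
\bbE_nZ_{n+1}^2\le\Bigl(\bigl(\tfrac{17}{20}\bigr)^2+C(\nu+\delta_0)^{1/6}\Bigr)Z_n^2.
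\]
We fix $\nu_*$ and~$\delta_0$ so small that this factor is at most~$\frac34$ for $\nu\le\nu_*$. Then~\eqref{H1} holds with $\clE\coloneqq|\cdot|_{-1/2}^2$ and $\mu\coloneqq\frac1{2T}\log\frac43$, and~\eqref{H2} is~\eqref{c1}. Condition~\eqref{basin} holds when $|z_0|_\infty$ is small enough, depending on~$\eps$ but not on~$\nu$. Lemma~\ref{L:iter} gives~\eqref{goal}.\qed

\section{Concluding remarks and potential developments}\label{S:concl}

\subsection{On the norm}
The convergence in~\cite{RS} is in the $L^2$ norm of the vorticity. For~$\nu>0$ we recover it, at the same viscosity-independent rate~$\mu$. Indeed, interpolation gives $(2\mu+2)|z|_0^2\le\nu|\nabla z|_0^2+C\nu^{-s}|z|_{-s}^2$, and the $L^2$ estimate for~\eqref{sys-z} becomes
\[
\ddt|z|_0^2+(2\mu+1)|z|_0^2\le C\nu^{-s}|z|_{-s}^2+C|g|_0^2.
\]
For either feedback, the integral of~$|g|_0^2$ over a period is at most~$C\sup|z|_{-s}^2$ over that period, where~$C$ now depends on the feedback. Hence, on the event in~\eqref{goal},
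\[
|z(t)|_0\le C\eps^{-\frac12}\nu^{-\frac s2}\rme^{-\mu t}|z_0|_0\qquad\text{for all }t\ge0.
\]
For $\nu=0$, transport conserves the $L^2$ norm. On the same event we then have $|z(t)|_0\ge|z_0|_0-C\eps^{-1/2}|z_0|_{-s}$ for all~$t$. So for rapidly oscillating~$z_0$ the vorticity error tends to zero weakly but not in~$L^2$, and~\eqref{goal} cannot be extended to~$s=0$.

\subsection{On the randomness of the target}\label{sS:limits}
Main Result~\ref{MR:one} is false for~$\sigma=0$, and Main Result~\ref{MR:static} is false without Assumption~\ref{A:target}(b). To see this, let~$\nu=0$ and let $\yt=(U(x_2),0)$ be a smooth shear flow, for instance the state of rest. Every smooth $z_0=z_0(x_2)$ with zero mean is a steady solution of~\eqref{sys-z} with~$g=0$. Any finite family of linear sensors vanishes on some arbitrarily small $z_0\ne0$ of this form. A feedback which maps the zero output to the zero input leaves this error unchanged forever.

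\subsection{On boundaries and large errors}
Unlike the viscous theorem of~\cite{RS}, our results are not global, and their rate is tied to the stretching by the target. We have also treated only the torus. At an impermeable wall the tangent direction is invariant under the flow, and the length of the wall does not change. Assumption~\ref{A:target}(b) thus fails there, by Jensen's inequality. An extension to Lions boundary conditions would need a different argument near the wall, and remains open.

\end{document}
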